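# Exact multifractal spectrum of the critical Calogero–Moser ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the multifractal exponents $\tau(q)$ of the bulk eigenvectors of a critical random matrix ensemble with $1/r$ hopping, for all $q\ge0$ and at every coupling. The model is the grand canonical rational Calogero–Moser ensemble, with sites distributed according to its Gibbs measure. The exponents are those of the disorder averaged moments at a given position and energy. We express these moments through the complex eigenvalues of a weakly nonhermitian matrix, and prove that the eigenvalue density is governed by a nonlinear integral equation of Liouville type in a strip. For $q>1/2$, $\tau(q)$ is the screening charge of the unique solution and is strictly concave. The remaining exponents follow from the symmetry $\tau(q)=\tau(1-q)+2q-1$, which we prove for $0\le q\le1$.

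## 1. Introduction

Random matrix models with critical statistics were introduced to describe disordered systems at an Anderson transition. Moshe, Neuberger and Shapiro [1] found such a model whose eigenvalues are free fermions at finite temperature. García-García, Nishigaki and Verbaarschot [2] extended it to complex matrices, for which the fermions occupy the lowest Landau level. They suggested that the invariance of their ensemble hides wave functions that are multifractal in a preferred basis. Their methods, however, give access only to the eigenvalues.

Multifractality means that $\langle\sum_j|\psi(j)|^{2q}\rangle\sim N^{-\tau(q)}$ with a nonlinear function $\tau(q)=(q-1)D_q$. Computing this function is a central problem of the subject [3]. For matrices with $1/r$ hopping it has been expanded at small and at large coupling [4]. Relations between single dimensions and the slope of the number variance were proposed in [5, 6], and a symmetry under $q\to1-q$ in [7]. Exact spectra have been obtained for Dirac zero modes, whose wave function is explicit [8], and for the mean field Rosenzweig–Porter model [9]. Bogomolny, Giraud and Schmit [10] constructed critical ensembles from Lax matrices and found their joint eigenvalue distributions. There too the exponents were computed only perturbatively and numerically [11]. We know of no ensemble with $1/r$ hopping whose bulk spectrum $\tau(q)$ has been found at finite coupling.

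In this article we find it for the rational Calogero–Moser ensemble of [10], in grand canonical form and for $q\ge0$. This model is a classical relative of that of [2]. The Hamiltonian $H$ and the position operator $X$ form a complex matrix $X+iH$ with Ginibre weight, subject to the constraint of the matrix model of a quantum Hall droplet [12].

Our method is to study the product $N(X-\xi)(H-E)$. It is nonhermitian, with eigenvalues in a strip of fixed width, and an eigenvector component of $H$ is a product over these eigenvalues. The required coordinates are of the type constructed by Ruijsenaars [13]. If one factor is positive, the eigenvalues are real and are those of a hyperbolic Lax matrix. For that case a joint distribution was obtained in [10] and a thermodynamic Bethe ansatz in [14]. We borrow from [14, 15] the picture of particles that reduce each other's available length. In the bulk both factors are indefinite. A finite fraction of the eigenvalues then leaves the real axis, and the Gaussian weight permits large cancellations. Most of our work goes into controlling these two effects.

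The model and the theorem are presented in section 2. The distribution of the complex eigenvalues is derived in section 3 and its thermodynamic limit in section 4. The exponents are obtained in section 5, and section 6 contains our conclusions.

## 2. Definition of the model

For distinct real sites $x_1,\dots,x_n$ and real $p_1,\dots,p_n$, let
$$X={\rm diag}(x_j),\qquad H_{jk}=p_j\delta_{jk}+\frac{i(1-\delta_{jk})}{N(x_j-x_k)} .\tag{1}$$
Then $N[X,H]=i(ee^\dagger-1)$, where $e=(1,\dots,1)^T$. For a fugacity $\zeta>0$ the ensemble is
$$\frac1\Xi\,\frac1{n!}\Big(\frac{\zeta N}{2\pi}\Big)^n e^{-\frac12{\rm Tr}(X^2+H^2)}\,d^nx\,d^np ,\qquad n=0,1,\dots\tag{2}$$
The $p_j$ are independent standard Gaussians, and the sites form a repulsive gas. The weight of $n$ is proportional to $(\zeta N)^ne^{-n(n-1)/2N}/n!$ [16]. Thus $n$ is of order $N$, and for ordered sites the hopping is of order $1/|j-k|$.

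Let $E_\alpha,\psi_\alpha$ be the eigenvalues and normalized eigenvectors of $H$. The moments at position $\xi$ and energy $E$ are
$$M_q(\xi,E)=\frac1N\,\mathbb E\sum_{j,\alpha}|\psi_\alpha(j)|^{2q}\,\delta(x_j-\xi)\,\delta(E_\alpha-E).$$
To define this density pointwise, add a site $x_0=\xi$ with diagonal entry $p_0$, and call the enlarged matrices $\hat X,\hat H$. Put
$$v_j=\frac{i}{N(x_j-\xi)},\qquad \Sigma=v^\dagger(H-E)^{-1}v,\qquad \Omega=1+|(H-E)^{-1}v|^2 .$$
The energy $E$ is an eigenvalue of $\hat H$ when $p_0=E+\Sigma$, and then $|\psi(0)|^{-2}=dp_0/dE=\Omega$. Hence
$$M_q=\frac{\lambda}{2\pi}\,\mathbb E\Big[\Omega^{1-q}e^{-|v|^2-\Sigma^2/2-E\Sigma}\Big],\qquad \lambda=\zeta e^{-(\xi^2+E^2)/2}.\tag{3}$$
The local fugacity $\lambda$ plays the role of the coupling constant.

Let $S=\{z=x+iy:|y|\le\frac12\}$ and $T(z)=\log|1+z^{-2}|$. For $z,w\in S$,
$$T(z-w)+T(z-\bar w)\ge0,\tag{4}$$
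because this is a sum of Green functions of the half planes $y>-\frac12$ and $y<\frac12$. We call an object *symmetric* if it is invariant under complex conjugation. By (4), $T*\nu\ge0$ on $S$ for every symmetric positive measure $\nu$ on $S$. Our equation is
$$\log Y=\log\lambda-(q-1)T-T*\nu,\qquad \nu=\frac1\pi\big(Y\,dx+Y^2\,d^2z\big).\tag{5}$$
Here $dx$ is length on the real axis and $d^2z$ is area on $S$. Away from the axis, $\phi=\log 2Y$ obeys the Liouville equation $\Delta\phi=e^{2\phi}$.

**Theorem.** *For $q>1/2$ and $\lambda>0$, equation (5) has a unique symmetric solution $Y_q,\nu_q$. The measure $\nu_1-\nu_q$ is finite, and*
$$\tau(q)=\int_S(d\nu_1-d\nu_q)\tag{6}$$
*is differentiable, increasing and strictly concave on $q>1/2$. Define*
$$\tau(q)=\tau(1-q)+2q-1\qquad(0\le q<1/2),\tag{7}$$
*and define $\tau(1/2)$ by continuity. Then, in the ensemble (2), for every $\zeta>0$ and $q\ge0$,*
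$$\lim_{N\to\infty}\frac{\log M_q(\xi,E)}{\log N}=-\tau(q),$$
*uniformly for $(\xi,E)$ in compact sets, with $\lambda$ given by (3).*

We write $L=\log N$. Constants $c,C,\gamma>0$ may depend on $q$, $\zeta$ and a bound on $|\xi|+|E|$. In the proof $(\xi,E)$ may be any convergent sequence, which gives the uniformity. For $q>1/2$ we use the tilted ensemble
$$Z_q=\mathbb E\,\Omega^{1-q},\qquad d\mathbb P_q=Z_q^{-1}\Omega^{1-q}\,d\mathbb P .$$

Two elementary bounds will be needed. By repulsion, the correlation functions of the sites are at most $\prod_j\zeta Ne^{-x_j^2/2}\prod_{j<k}e^{-N^{-2}(x_j-x_k)^{-2}}$. Given the sites, Wegner's estimate [17] states that $\mathbb P(\|(H-E)^{-1}\|\ge t)\le Cn/t$. Together they give $\mathbb E\,\Omega^{\sigma/2}\le CN^2$ for $0<\sigma<1$. With $\Omega\ge1$ and Jensen's inequality,
$$N^{-C}\le Z_q\le N^{C}\qquad(q>1/2).\tag{8}$$

Next, outside an event of probability $e^{-cL^2}$ we have $n\le N^2$, $|x_j|,|p_j|\le L$ and $N|x_j-x_k|\ge1/L$. Estimating row sums gives
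$$n\le N^2,\qquad \|X-\xi\|\le L^3,\qquad\|H-E\|\le L^3 .\tag{9}$$
By (8) and Hölder's inequality, (9) also holds with $\mathbb P_q$-probability $1-o(1)$.

## 3. Distribution of the complex eigenvalues

Put $A=X-\xi$, $B=H-E$ and $\mathcal D=NAB$. Then
$$\mathcal D-\mathcal D^\dagger=i(ee^\dagger-1),\quad[\mathcal D,A]=iA(1-ee^\dagger),\quad[\mathcal D,B]=i(ee^\dagger-1)B .\tag{10}$$
A *configuration* $\omega$ is a finite symmetric set of pairs $(z_k,a_k)$, with distinct $z_k$ in the interior of $S$ and $a_k\ne0$. We define $b_k$ and $\ell_k$ by
$$a_kb_k=\frac{z_k}N\prod_{j\ne k}\Big(1+\frac1{(z_k-z_j)^2}\Big),\qquad \ell_k=-\log|a_kb_k|=L-\log|z_k|-\sum_{j\neq k}T(z_k-z_j).\tag{11}$$
For $h=\sum h_k\delta_{z_k}$ with complex coefficients, let $\hat h(t)=\sum h_ke^{iz_kt}$ and
$$\|h\|^2=\frac12\int e^{-|t|}|\hat h(t)|^2dt,\qquad Q_\xi(h)=\tfrac12\|h\|^2+\xi\,{\rm Re}\,\hat h(0).$$
For symmetric $h$ one has $\|h\|^2=\sum h_jh_k/(1+(z_j-z_k)^2)$. The energy of a configuration is $Q(\omega)=Q_\xi(a)+Q_E(b)$.

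**Lemma 1.** *Let $z_k,\Pi_k$ be the eigenvalues and spectral projections of $\mathcal D$, and let $a_k={\rm Tr}A\Pi_k$. Then $b_k={\rm Tr}B\Pi_k$, and $\omega$ has the distribution $\Xi^{-1}e^{-Q(\omega)}d\Lambda$. On configurations with $r$ real points and $m$ conjugate pairs,*
$$d\Lambda=\frac1{r!\,m!}\prod_{z_k\in\mathbb R}\frac\lambda{2\pi}\frac{dz_k\,da_k}{|a_k|}\prod_{{\rm Im}z_k>0}\frac{\lambda^2}{\pi^2}\frac{d^2z_k\,d^2a_k}{|a_k|^2}.\tag{12}$$

*Proof.* Outside an algebraic set, $A$ and $B$ are invertible and $z_j-z_k\ne0,\pm i$ for $j\ne k$. Taking the $p_j$ large shows that this set is proper. The spectrum is symmetric because $\mathcal D^\dagger=NBA$. By (10), ${\rm Im}\,z_k\ge-\frac12$, with equality exactly when the eigenvector is orthogonal to $e$. So $|{\rm Im}\,z_k|<\frac12$, and the matrix $U$ of right eigenvectors can be normalized by $e^\dagger U=(1,\dots,1)$.

Let $K_{jk}=1/(1+i(z_j-z_k))$, and let $\bar j$ label $\bar z_j$. The three identities (10) give
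$$(U^\dagger U)_{jk}=K_{\bar jk},\qquad(U^{-1}AU)_{jk}=a_jK_{jk},\qquad(U^{-1}BU)_{jk}=s_jK_{kj}s'_k\tag{13}$$
for some vectors $s,s'$. By Cauchy's determinant, $(K^{-1})_{kk}$ is the product in (11). Since $B=A^{-1}\mathcal D/N$, we get $s_ks'_k=b_k$. It follows that $\frac12{\rm Tr}(X^2+H^2)=Q(\omega)+\frac n2(\xi^2+E^2)$.

Conversely, for any configuration, $K_{\bar jk}$ is the Gram matrix of the functions $\varphi_{z_k}(t)=e^{iz_kt-t/2}$ in $L^2(0,\infty)$. In this scalar product $\mathcal D={\rm diag}(z_k)$ satisfies the first identity in (10), and both $A={\rm diag}(a)K$ and $\mathcal DA$ are Hermitian. Hence so is $B=A^{-1}\mathcal D/N$. In an eigenbasis of $A$, the commutator forces $|e_j|=1$ and, after a choice of phases, the form (1). The map is therefore bijective up to permutations and null sets.

Conjugation by $U$ changes ${\rm Tr}\,B\,dA$ by $-{\rm Tr}([A,B]\,dU\,U^{-1})=\frac iNd\log\det U$, which is closed. Thus
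$$N\sum dp_j\wedge dx_j=\sum dz_k\wedge\frac{da_k}{a_k}+d\sum_kz_k(dK\,K^{-1})_{kk}.$$
The last term contains only the $dz_k$ and drops out of the $n$-th exterior power. This gives (12). ∎

We next rewrite (3). We have $B^{-1}v=i\mathcal D^{-1}e$ and $(\mathcal D+i)(\mathcal D+i)^\dagger=\mathcal D\mathcal D^\dagger+ee^\dagger$. Taking determinants,
$$\Omega=\prod_k(1+z_k^{-2}).\tag{14}$$
This is a product of the kind known for eigenvector overlaps at rank one nonhermiticity [18]. It shows that the tilt multiplies the weight of each eigenvalue by $f=e^{(1-q)T}$.

When the site $x_0=\xi$ is added with $p_0=E+\Sigma$, the enlarged $\mathcal D$ is block triangular. The old $(z_k,a_k)$ are unchanged, and the new point has $z_0=a_0=b_0=0$. By continuity in $x_0$, formula (11) and the expression for the energy remain valid. Calling the result $\omega\cup0$, we have
$$M_q=\frac\lambda{2\pi\Xi}\int\Omega^{1-q}e^{-Q(\omega\cup0)}\,d\Lambda(\omega).\tag{15}$$

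## 4. Thermodynamic limit

In this section $q>1/2$. The energy is insensitive to small amplitudes, so $\log|a_k|$ moves almost freely over a length $\ell_k$. Accordingly, the eigenvalue density is of order $L$. We put
$$\rho_N=\frac1L\sum_k\delta_{z_k},\qquad\epsilon=e^{-\sqrt L},\qquad J=\lceil\log^2L\rceil,$$
and call a point *free* if $|a_k|<\epsilon$ and $|b_k|<\epsilon$.

### 4.1 Removal of eigenvalues

Deleting a point can raise the energy enormously, since large amplitudes may cancel. We therefore remove two points at a time and rescale all other amplitudes. A *dimer* is a conjugate pair, or two real points at distance at most $\frac12$. For a dimer $\{z_1,z_2\}$ let $g=|z_1-z_2|(1-2|{\rm Im}\,z_1|)$.

**Lemma 2.** *For every dimer there are analytic functions $m,m'$ on $S$, real on $\mathbb R$ and vanishing exactly at $z_1,z_2$, with $mm'=\prod_{k=1,2}(1+(z-z_k)^{-2})^{-1}$ and*
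$$Q_\xi(a)-Q_\xi(ma)\ge-C+cg^2\sum_{k=1,2}|a_k-a_k^0|^2 .$$
*Here $a^0_1,a^0_2$ do not depend on $a_1,a_2$. The same bound holds for $m'$, $b$ and $Q_E$.*

*Proof.* Real translations preserve $Q_\xi$, so we center the dimer at zero. With the scalar product belonging to $\|\cdot\|$, integration by parts gives
$$\langle h,z^2h\rangle=\|zh\|^2-\langle\hat h,{\rm sgn}(t)\hat h'\rangle,\qquad2{\rm Re}\langle\hat h,{\rm sgn}(t)\hat h'\rangle=\|h\|^2-|\hat h(0)|^2.\tag{16}$$
In particular,
$$\|h\|^2\le2|\hat h(0)|^2+4\|zh\|^2 .\tag{17}$$
Projecting $\hat h$ on the orthogonal functions $\cos z_1t$ and $\sin z_1t$ also gives
$$\|h\|^2\ge c|z_1|^2\sum_{k=1,2}|h_k-h_k^0|^2,\tag{18}$$
where $h^0_k$ is independent of $h_1,h_2$.

For the pair $\pm iy$, take $m=(z^2+y^2)/(z^2+(1+y)^2)$, and obtain $m'$ by $y\to-y$. For either sign of $y$, put $\theta=1+2y$ and $h=a/(z^2+(1+y)^2)$, so that $a=ma+\theta h$. By (16),
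$$\begin{aligned}\|a\|^2-\|ma\|^2&=\theta\Big(|\hat h(0)|^2+2\|zh\|^2-\tfrac{1-\theta^2}2\|h\|^2\Big)\\&=\theta^2|\hat h(0)|^2+2\theta\,\|\hat h'+y\,{\rm sgn}(t)\hat h\|^2 .\end{aligned}$$
The first form is at least $\frac12\theta^3\|h\|^2$ by (17). The second controls the linear term $\xi\theta\hat h(0)$. Hence $Q_\xi(a)-Q_\xi(ma)\ge\frac18\theta^3\|h\|^2-\xi^2$, and (18) applies with $h_k=a_k/\theta$ for $k=1,2$.

For real points $\pm w$ with $w\le\frac14$, take
$$m=m'=\frac{z^2-w^2}{\sqrt{(z^2+1-w^2)^2+4w^2}}=\int_0^\pi m_\phi\frac{d\phi}\pi,\qquad m_\phi=\frac{z^2-w^2}{z^2-w^2+\theta},$$
where now $\theta=1+i\sigma$ and $\sigma=2w\cos\phi$. With $h=a/(z^2-w^2+\theta)$, equations (16) and (17) give
$$\begin{aligned}\|a\|^2-\|m_\phi a\|^2&\ge|\hat h(0)|^2+2\|zh\|^2+(\sigma^2-2w^2)\|h\|^2-2|\sigma|\,\|h\|\,\|zh\|\\&\ge\tfrac12\big(|\hat h(0)|^2+\|zh\|^2\big).\end{aligned}$$
By (17) and (18), the required bound holds for each $m_\phi$. We average over $\phi$, using the convexity of $Q_\xi$ and of $|a_k-\cdot\,|^2$. ∎

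Delete a dimer and replace the other $a_j$ by $m(z_j)a_j$. This substitution preserves (12), and by (11) it replaces $b_j$ by $m'(z_j)b_j$. Now integrate over a deleted amplitude. The regions $g|a_k|\ge1$ and $g|b_k|\ge1$ contribute $O(1)$ by Lemma 2. The rest has logarithmic measure $O(\ell_k^++|\log g|)$, where $\ell^+=\max(\ell,0)$. Thus, for any function $F\ge0$ of the dimer and of the other eigenvalues,
$$\mathbb E_q\sum_{\rm dimers}F\le C\,\mathbb E_q\int F\,f(z_1)f(z_2)\prod_k\big(1+\ell_k^++|\log g|\big).\tag{19}$$
For real dimers the measure is $dz_1dz_2$ and the product has two factors. For conjugate pairs the measure is $d^2z_1$ and there is one factor. On the right, $\ell_k$ is computed with the dimer added.

If we count only dimers with no free point, the same argument replaces $\ell_k^+$ by $\sqrt L$. Hence a bounded set contains on average $O(\sqrt L)$ points that are not free.

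By (4), $\ell_k\le L-\log|z_k|+|\log g|$. Moreover $f$ on $\mathbb R$, and $f^2$ on $S$, are uniformly locally in $L^p$ for some $p>1$; this is where $q>1/2$ enters. Let $I$ be an interval with $|I|\le\frac12$. Let $n_r$ and $n_c$ count the real points and the pairs with real part in $I$. Iterating (19) bounds their factorial moments:
$$\mathbb E_q\,n_r^{(2k)}\le(CL|I|^\gamma)^{2k},\qquad\mathbb E_q\,n_c^{(k)}\le(CL|I|^\gamma)^k .\tag{20}$$

### 4.2 Regular configurations

Let $\mathcal W=\{|{\rm Re}\,z|\le L^{20}\}$, and let $n(I)$ count the eigenvalues with real part in $I$. Points are *$\delta$-separated* if their distances from each other and from $\partial S$ are at least $\delta$.

**Lemma 3.** *There is a set of configurations, called regular, of $\mathbb P_q$-probability $1-o(1)$, on which (9) and the following hold.*

*(a) All points are $e^{-L^2}$-separated, and $n(I)\le L^2$ for $|I|\le1$.*

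*(b) In $2\mathcal W$ they are $e^{-J}$-separated, and $n(I)\le C(L|I|^\gamma+J)$ for $|I|\le1$.*

*(c) In $\mathcal W$ we have $\ell_k\ge cL$.*

*If $\rho_N\to\rho$ vaguely along regular configurations, then $u=1-T*\rho$ is bounded, continuous and at least $c$, and*
$$1-\frac1L\sum_{z_j\ne z}T(z-z_j)=u(z)+o(1).\tag{21}$$
*This holds uniformly for bounded $z\in S$ that are eigenvalues or lie at distance at least $e^{-J}$ from them.*

*Proof.* By (19), applied once or twice, $\delta$-separation fails above a unit interval with probability at most $CL^2\delta^\gamma$. By (20), $n(I)\ge k$ has probability at most $Ce^{-ck}$ once $k\ge C(L|I|^\gamma+1)$. Since $|z_k|\le NL^6$, a union bound gives (a). A union bound over dyadic intervals of length at least $L^{-1/\gamma}$ gives (b).

The singularities of $T$, at $0$ and $\pm i$, are logarithmic, and $T=O(|z|^{-2})$ at infinity. For $z\in\frac32\mathcal W$ of the kind allowed in (21), properties (a) and (b) therefore imply, for $\delta\le1\le R$,
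$$\sum_{\substack{z_j\ne z\\|{\rm Re}(z-z_j)|\le\delta}}|T(z-z_j)|\le C(L\delta^{\gamma/2}+J^2),\qquad\sum_{|{\rm Re}(z-z_j)|\ge R}|T(z-z_j)|\le\frac{CL}R+1.\tag{22}$$
Any limit $\rho$ has mass at most $C|I|^\gamma$ above $I$. This proves (21) and the boundedness and continuity of $u$. It also shows that $u\to1$ uniformly as $|y|\to\infty$. The same statements hold after real translations within $\mathcal W$.

It remains to bound $\ell_k$ and $u$ from below. Let $V=f\,dx+f^2d^2z$. Fix a rational $t>0$ and an open rational rectangle $R$ of width at most $\frac12$ that meets $S$. We claim that, with probability $1-o(1)$,
$$\#\{z_k\in R+j:\ \ell_k\le tL\}\le CtL\,V(R+j)\quad\text{for all integers }|j|\le L^{20},\tag{23}$$
with $C$ independent of $R$ and $t$.

To see this, apply (19) $J$ times to $e^{-J}$-separated tuples of such points, treating real points and pairs separately. Earlier removals raise a later $\ell_k$ by at most $CJ^2=o(L)$. So (20) holds for these tuples with $k=J$ and with $tV(R+j)$ in place of $|I|^\gamma$. On the event (b), Markov's inequality bounds the failure probability for each $j$ by $Ce^{-J}$, which proves the claim. We include in the definition of regularity a slowly growing number of the conditions (23), so that each is eventually imposed.

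Take any sequence of regular configurations, translate by integers $|j_N|\le L^{20}$, and pass to a subsequence with limits $\rho$ and $u$. The translates of $V$ may be assumed to converge to $V'$, which is a translate of $V$ or is $dx+d^2z$. By (11) and (21), $\ell_k/L\ge u-o(1)$ locally. Equality holds, up to $o(1)$, except for at most one point very close to the origin. Thus (23) gives $\rho\le Cu^+V'$, and consequently
$$\Delta u\le4\pi\rho\le C'u^+V'.$$

Choose $y_0>1$ such that $u\ge\frac12$ for $|y|\ge y_0$. Let $\phi$ be the bounded solution of $\Delta\phi=C'V'$ in $|y|<y_0$ with zero boundary values. It is continuous and bounded independently of the sequence, because small discs of radius $r$ have $V'$-mass at most $Cr^\gamma$. The function $u_0=\frac12e^\phi$ satisfies $\Delta u_0\ge C'u_0V'$. So $(u_0-u)^+$ is bounded, subharmonic and zero on the boundary, and hence vanishes.

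Thus $u\ge2c$, with $c$ independent of the sequence. Centering the translations at a point that violates (c) now gives a contradiction. ∎

### 4.3 Insertion of eigenvalues

To symmetric $h$ we associate the Hermitian operator ${\rm Op}(h)=\sum h_k\varphi_{z_k}\varphi_{\bar z_k}^\dagger$ on $L^2(0,\infty)$. Its trace is $\hat h(0)$ and its Hilbert–Schmidt norm is $\|h\|$. Its trace norm is at most $\sum|h_k|(1-4y_k^2)^{-1/2}$, where $y_k={\rm Im}\,z_k$. By (13), ${\rm Op}(a)$ and ${\rm Op}(b)$ have the same nonzero spectra as $A$ and $B$.

**Lemma 4.** *Let $\eta$ be analytic on $|y|\le2$, real on $\mathbb R$, and bounded by $C/(L^{20}+|z|^2)$. If $b$ is symmetric and $\|{\rm Op}(b)\|\le2L^3$, then $\|\eta b\|$ and $Q_E((1+\eta)b)-Q_E(b)$ are $O(L^{-4})$.*

*Proof.* For $h=b/(1+z^2)$ we have ${\rm Op}(b)\varphi_0=e^{-t/2}(\hat h-\hat h')$, whose squared norm is $\|zh\|^2+|\hat h(0)|^2$. By (16) and (17), the quantities $\|h\|^2$, $|\hat h(0)|^2$ and $|\langle b,h\rangle|$ are therefore at most $CL^6$. The same holds for $h=b/(1+(z-s)^2)$ with $s$ real.

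It thus suffices to write $\eta(z)=\int k(s)\,ds/(1+(z-s)^2)$ with $\|k\|_1\le CL^{-10}$. Up to a constant, $k$ is the convolution of $\eta(\cdot+2i)+\eta(\cdot-2i)$ with the function whose Fourier transform is $e^{|t|}/\cosh2t$. That function is integrable because its transform lies in $H^1$. ∎

Let $\mathcal Z$ be a symmetric set of one or two points in a fixed bounded part of $S$, at distance at least $e^{-J}$ from the $z_k$ and from $\partial S$. Inserting it multiplies $a_kb_k$ by $\mu(z_k)$, where
$$\mu(z)=\prod_{w\in\mathcal Z}\big(1+(z-w)^{-2}\big).$$
The entire function $\eta=(\mu-1)\prod_{w\in\mathcal Z}(1-e^{-(z-w)^2/L^{20}})$ satisfies the hypothesis of Lemma 4. On $S\setminus\mathcal W$ we have $|\mu-1-\eta|\le e^{-L^{19}}$.

Put $\tilde\mu=\mu/(1+\eta)$ and change the old amplitudes as follows.

- If $z_k\notin\mathcal W$ or $|a_k|\ge\epsilon$, keep $a_k$.
- If $z_k\in\mathcal W$ and $|b_k|\ge\epsilon$, multiply $a_k$ by $\tilde\mu(z_k)$.
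- If $z_k\in\mathcal W$ is free, keep the phase of $a_k$. Map $\log|a_k|$ affinely from $(\sqrt L-\ell_k,-\sqrt L)$ onto $(\sqrt L-\ell_k+\log|\tilde\mu(z_k)|,-\sqrt L)$.

When $\ell_k\ge cL/2$ in $\mathcal W$, these cases are disjoint and define a bijection of the amplitudes. Give the new points amplitudes that satisfy (11) and $|a|,|b|<\epsilon$, allowing $a=b=0$ at $w=0$. Call the result $\omega^*$.

**Lemma 5.** *If $\omega$ or $\omega^*$ is regular, then $Q(\omega^*)-Q(\omega)=o(1)$ uniformly. The Jacobian of the map of old amplitudes, with respect to (12), lies between $c$ and $C$ and equals*
$$\mathcal J=\exp\Big(-{\sum_k}'\ \frac{\log|\mu(z_k)|}{\ell_k}+o(1)\Big).\tag{24}$$
*The sum is over the free points of $\omega$ in $\mathcal W$ with $y_k\ge0$.*

*Proof.* Suppose that $\omega$ is regular. We have $|\log|\tilde\mu(z_k)||\le CJ$. By construction and (c), all coefficients of $a^*-a$ and $b^*-(1+\eta)b$ in $\mathcal W$ are $O(\epsilon)$.

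Outside $\mathcal W$ these differences are $0$ and $(\mu-1-\eta)b$. The Gram matrix in (13) and Cauchy's determinant give
$$\|\Pi_k\|^2=\prod_{j\ne k}\Big(1+\frac{(1+2y_j)(1+2y_k)}{|z_j-z_k|^2}\Big),$$
so $|b_k|\le\|B\|\,\|\Pi_k\|\le e^{L^5}$ by (a). The operators of both differences therefore have trace norm at most $e^{-\sqrt L/2}$. By (9) and Lemma 4 the energy changes by $o(1)$.

If instead $\omega^*$ is regular, we make the same comparison starting from $\omega^*$, and apply Lemma 4 to $(1+\eta)b$ and $-\eta/(1+\eta)$.

Finally,
$$\mathcal J={\prod_k}'\Big(1-\frac{\log|\tilde\mu(z_k)|}{\ell_k-2\sqrt L}\Big).$$
Each fraction is $O(J/L)$, and by (22) their absolute values have a bounded sum. ∎

### 4.4 Spectral density

Split $\rho_N=\rho_N^r+\rho_N^c$ into its real and nonreal parts. By (20) they are tight. Let $(\rho^r,\rho^c)$ be a subsequential limit in distribution, and put
$$\rho=\rho^r+\rho^c,\qquad u=1-T*\rho,\qquad\nu=\frac{\rho^r+\frac12\rho^c}{u}.$$
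We may realize the convergence almost surely. By Lemma 3, $u\ge c$. Points that are not free have vanishing density, so (21), (22) and (24) give
$$\mathcal J\to\exp\Big(-\sum_{w\in\mathcal Z}T*\nu(w)\Big).$$

Let $\chi$ be continuous with compact support. Let $F$ be a bounded Lipschitz function of finitely many integrals of such test functions against $\rho_N^r$ and $\rho^c_N$. Changing variables by the insertion of one real point, we obtain
$$\mathbb E_q\Big[F\!\int\!\chi\,d\rho_N^r\Big]=\mathbb E_q\Big[F\,1_{\rm reg}\!\int\!\chi(w)\,\frac{\lambda f(w)}{2\pi}\,\frac{2(\ell(w)-2\sqrt L)^+}{L}\,\mathcal J\,dw\Big]+o(1).$$
Here $\ell(w)$ is the length (11) of the new point, and $w$ runs over the allowed positions. The excluded positions have measure $O(Le^{-J})$.

To justify this identity, apply Lemma 5 on the set where $\omega$ or $\omega^*$ is regular. Its image contains every regular configuration with a marked free real point in the support of $\chi$. The rest of the left side is $o(1)$, by (20) and the bound on points that are not free. On the right, irregular $\omega$ contribute $o(1)$ because $\mathcal J\le C$ and $\ell(w)\le L-\log|w|$.

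The same identity holds for conjugate pairs, with $\lambda f/2\pi$ replaced by $\lambda^2f^2/\pi^2$ and the factor $2$ by $2\pi$. Since $\ell(w)/L\to u(w)$ and $F$ is arbitrary, almost surely
$$\rho^r=\frac1\pi\,Yu\,dx,\qquad\rho^c=\frac2\pi\,Y^2u\,d^2z,\qquad Y=\lambda fe^{-T*\nu}.$$
Thus $Y$ solves (5), which proves existence. Moreover,
$$\rho=u\tilde\nu,\qquad u=1-T*(u\tilde\nu),\qquad\tilde\nu=\frac1\pi(Y\,dx+2Y^2d^2z).\tag{25}$$
Uniqueness follows from a maximum principle.

**Lemma 6.** *Let $\sigma$ be a symmetric signed measure on $S$ whose variation above each interval $|I|\le1$ is at most $C|I|^\gamma$, apart from a possible negative point mass at $0$. Put $W=T*\sigma$. If $\sigma\le0$ on $\{W>0\}$, then $W\le0$ on $S$.*

*Proof.* Let $G(z)=\int\log|(z-\bar w+i)/(z-w)|\,d\sigma(w)$ be the Green potential in $y>-\frac12$. It is bounded above and vanishes on $y=-\frac12$. On $S$ we have $W(z)=G(z)+G(\bar z)$.

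Suppose $M=\sup_SW>0$. Since $W^+$ is subharmonic in the strip, $M$ is also the supremum on the upper edge, where $W=G$. The bounded harmonic function $G(z)-G(\bar z)$ vanishes on $\mathbb R$, so it is at most $M$ for $0\le y\le\frac12$. In that region, therefore, $G>M/2$ implies $W>0$.

Hence $(G-M/2)^+$ is bounded and subharmonic in $y>0$. It vanishes on $\mathbb R$, where $G=W/2$, and so it vanishes identically. This gives $M\le M/2$, a contradiction. ∎

By (4), every solution of (5) has $\nu\le CV$. Lemma 6 applies to the difference of two solutions, in either order, so the solution is unique. It applies in the same way to $(u-u')\tilde\nu$ for two bounded solutions of (25). We conclude that under $\mathbb P_q$, $\rho_N$ converges in probability to a deterministic measure $\rho_q=u_q\tilde\nu_q$.

## 5. Multifractal exponents

### 5.1 Moments with $q>1/2$

With probability $1-o(1)$ no eigenvalue lies within $2e^{-J}$ of the origin. For conjugate pairs this follows directly from (19). For a real point, note that $\rho_q^r$ has positive density, so with probability $1-o(1)$ there is a real eigenvalue in $(\frac18,\frac14)$. The two would form a dimer, and by (19) the mean number of such dimers is $O(L^2e^{-\gamma J})$.

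By (14) and (21), in probability,
$$\frac{\log\Omega}L\to\beta(q):=\int T\,d\rho_q=1-u_q(0)\in(0,1).\tag{26}$$
By (8), $\mathbb E_q\Omega^s\le N^C$ for some $s>0$, so the mean converges too. Since $\partial_q\log Z_q=-\mathbb E_q\log\Omega$ is monotone in $q$, we get $L^{-1}\log Z_q\to-\int_1^q\beta$.

Formula (3) gives $M_q\le CZ_q$. Formula (15) and Lemma 5 with $\mathcal Z=\{0\}$ give $M_q\ge cZ_q$. It remains to identify $\beta$ with the derivative of (6).

Let $\frac12<q<q'$, and put
$$\sigma=\nu_q-\nu_{q'},\qquad\delta=\log(Y_q/Y_{q'})=(q'-q)T-T*\sigma.$$
Apply Lemma 6 to $\sigma$ minus a point mass $q'-q$ at the origin. It gives $\delta\ge0$, and hence
$$\sigma\ge0,\qquad0\le\delta\le(q'-q)T .\tag{27}$$
We have $\int T(x+iy)\,dx=2\pi(1-|y|)$ for $|y|\le1$. Integrating $\delta\ge0$ along the upper edge therefore gives $\sigma(S)\le q'-q$, so (6) is finite.

Now integrate $1=u+T*\rho$ against $\sigma$, with $u,\rho,\tilde\nu,\beta$ all taken at $q$ or all taken at $q'$. The result is
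$$\tau(q')-\tau(q)=(q'-q)\beta+\int u\,(d\sigma-\delta\,d\tilde\nu).$$
Convexity of the exponential gives $\delta\,\tilde\nu_{q'}\le\sigma\le\delta\,\tilde\nu_q$, with strict inequalities near the origin. Hence
$$\beta(q')<\frac{\tau(q')-\tau(q)}{q'-q}<\beta(q).$$
The last integral is $O(\int\delta\min(1,\delta)\,d\nu_q)$, which is $o(q'-q)$ by (27) and dominated convergence. So $\tau'=\beta$ is positive and strictly decreasing. This proves the theorem for $q>1/2$.

### 5.2 Moments with $0\le q\le1/2$

Let $0\le q<\frac12$. We compare $M_q$ with $Z_{1-q}=\mathbb E\,\Omega^q$.

*Lower bound.* Take a regular $\omega$ from $\mathbb P_{1-q}$ with $\Omega\le N^{1-c}$ and with no eigenvalue within $2e^{-J}$ of zero. By section 5.1 this has probability $1-o(1)$. Apply Lemma 5 with $\mathcal Z=\{0,w\}$, where
$$w\in[w_0,2w_0],\qquad w_0=e^{3\sqrt L}\,\Omega/N.$$
The point $w$ has length $L+\log w-\log\Omega+o(1)\ge3\sqrt L-o(1)$. Its free amplitudes therefore have logarithmic measure at least one. It is the new eigenvalue nearest to zero, so no configuration in (15) is counted twice. It multiplies $\Omega$ by $1+w^{-2}$. Hence, with the expectation restricted to the above event,
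$$M_q\ge c\,\mathbb E\big[\Omega^{1-q}w_0^{2q-1}\big]\ge N^{1-2q-o(1)}Z_{1-q}.$$

*Upper bound.* Fix the sites. Let $m(E)$ be the average of $\Omega^{1-q}e^{-(E+\Sigma)^2/2}$ over $p_1,\dots,p_n$. Shifting all diagonal entries gives
$$m(E+t)+m(E-t)\ge2e^{-(n+1)t^2/2}\,m(E).$$
Put $1/r=n+1+3N\|\hat X\|$. Then
$$r\,m(E)\le\int_{E-r}^{E+r}m=\mathbb E_p\int dp_0\,e^{-p_0^2/2}\sum_{|E_\alpha-E|\le r}|\psi_\alpha(0)|^{2q},$$
where $E_\alpha,\psi_\alpha$ now belong to $\hat H$.

In this eigenbasis the commutator gives $N|E_\alpha-E_{\alpha'}|\,|\hat X_{\alpha\alpha'}|=1$ for $\alpha\ne\alpha'$. The sum therefore has at most one term. For that term, the zeroth column of $(\hat H-E)^{-1}$ gives
$$\frac{|\psi_\alpha(0)|^2}{r^2}\le\frac{\Omega}{(p_0-E-\Sigma)^2}.$$
The integral over $p_0$ is bounded because $2q<1$, and so $M_q\le C\,\mathbb E[r^{2q-1}\Omega^q]$. Every moment of $1/(rNL)$ is bounded. Hölder's inequality with exponent tending to one, together with the continuity of $\tau$ at $1-q$, gives $M_q\le N^{1-2q-\tau(1-q)+o(1)}$.

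This proves the theorem for $0\le q<\frac12$. The functions $L^{-1}\log M_q$ are convex in $q$ and converge on both sides of $\frac12$. They therefore converge at $\frac12$ as well, to the continuous extension. The proof is complete. ∎

### 5.3 Limiting cases

Define $\kappa=\kappa(\lambda)$ by $\kappa e^\kappa=\lambda$. For a symmetric measure independent of $x$, one has $(T*\nu)''=-4\pi\nu$ in the strip. On the edges, $T*\nu$ is $\pi$ times the mass per unit length. With these two facts one checks that (5) and (25) at $q=1$ are solved by
$$Y_1=\frac{\kappa}{1+\kappa(1-2|y|)},\qquad u_1=\frac{Y_1}{\kappa(1+\kappa)} .$$
The mass of $\nu_1$ per unit length is $\kappa/\pi$, and $D_1=\tau'(1)=1-(1+\kappa)^{-2}$. As $\lambda$ increases from $0$ to $\infty$, the model thus passes from strong to weak multifractality. A fraction $\kappa/(1+\kappa)$ of $\nu_1$ lies off the real axis.

Next let $\lambda\to0$ at fixed $q>\frac12$. By (27), the area term in (6) is $O(\lambda^2)$, and $T*(\nu_1-\nu_q)$ is $O(\lambda)$ in both $L^1(\mathbb R)$ and $L^\infty$. Hence
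$$\tau(q)=\frac\lambda\pi\int\Big[1-\Big(\frac{x^2}{1+x^2}\Big)^{q-1}\Big]dx+O(\lambda^2)=\frac{2\lambda}{\sqrt\pi}\,\frac{\Gamma(q-\frac12)}{\Gamma(q-1)}+O(\lambda^2).$$
This agrees with the perturbative formula of [11], with $\lambda=2\pi g\rho(E)$ in their notation.

Finally, let $q\to\infty$ at fixed $\lambda$, and translate (5) by $s\sqrt q$ with $s\ne0$. Since $\nu_q\le\nu_1$, the potentials $T*\nu_q$ are bounded and equicontinuous. Every limit solves the $q=1$ equation at fugacity $\lambda e^{-1/s^2}$. Uniqueness and dominated convergence, justified by (27), give
$$\lim_{q\to\infty}\frac{\tau(q)}{\sqrt q}=\frac1\pi\int_{-\infty}^\infty\big[\kappa(\lambda)-\kappa(\lambda e^{-1/s^2})\big]\,ds .$$
In particular, the spectrum is not parabolic at any coupling.

## 6. Conclusions

We have obtained the averaged multifractal spectrum of the grand canonical Calogero–Moser ensemble for all $q\ge0$. It depends on position, energy and fugacity only through $\lambda$. The eigenvectors are multifractal at every coupling, in the strong sense that $D_q$ is strictly decreasing for $q>1/2$.

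The exponents have an electrostatic meaning. Taking the $q$-th moment inserts a charge $q-1$ into the gas of complex eigenvalues of $N(X-\xi)(H-E)$, and $\tau(q)$ is the amount of $\nu$ that this charge expels. For $q<1/2$ the leading order is already produced by configurations in which the charge captures one real eigenvalue. This accounts for the symmetry predicted in [7].

Our proof does not cover fixed $n$, equally spaced sites, or the ensembles of [1, 2]. In the latter the commutator is no longer a scalar plus a matrix of rank one, so the product formula (14) is lost. Whether their exponents obey a similar equation remains open.

## References

[1] M. Moshe, H. Neuberger and B. Shapiro, Phys. Rev. Lett. 73 (1994) 1497.

[2] A.M. García-García, S.M. Nishigaki and J.J.M. Verbaarschot, *Critical statistics for non-Hermitian matrices*, arXiv:cond-mat/0202151.

[3] F. Evers and A.D. Mirlin, Rev. Mod. Phys. 80 (2008) 1355.

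[4] A.D. Mirlin and F. Evers, Phys. Rev. B 62 (2000) 7920.

[5] J.T. Chalker, V.E. Kravtsov and I.V. Lerner, JETP Lett. 64 (1996) 386.

[6] E. Bogomolny and O. Giraud, arXiv:1011.3686.

[7] A.D. Mirlin, Y.V. Fyodorov, A. Mildenberger and F. Evers, Phys. Rev. Lett. 97 (2006) 046803.

[8] H.E. Castillo, C. de C. Chamon, E. Fradkin, P.M. Goldbart and C. Mudry, arXiv:cond-mat/9706084.

[9] Y.V. Fyodorov, M. Shcherbina and T. Shcherbina, arXiv:2611.12858.

[10] E. Bogomolny, O. Giraud and C. Schmit, *Integrable random matrix ensembles*, arXiv:1104.3777.

[11] E. Bogomolny and O. Giraud, arXiv:1106.5898 and arXiv:1112.2164.

[12] A.P. Polychronakos, JHEP 04 (2001) 011.

[13] S.N.M. Ruijsenaars, Commun. Math. Phys. 115 (1988) 127; Publ. RIMS 30 (1994) 865.

[14] H. Spohn, *Hydrodynamic scales of integrable many-particle systems*, arXiv:2301.08504, chapter 11.

[15] B. Doyon, arXiv:1902.07624.

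[16] G. Gallavotti and C. Marchioro, J. Math. Anal. Appl. 44 (1973) 661.

[17] F. Wegner, Z. Phys. B 44 (1981) 9.

[18] Y.V. Fyodorov and B. Mehlig, Phys. Rev. E 66 (2002) 045202.
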